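\documentclass[final,3p,times]{elsarticle}

\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newproof{pf}{Proof}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ub}{\mathbf{u}}

\begin{document}

\begin{frontmatter}
\title{Exact representation of min-max maps and linear predictive control laws\\ by HardTanh networks below the product bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Each component of a linear model predictive control law is a min-max function, that is, a minimum of $l$ maxima taken over subsets of $m$ affine terms. Lupu and Necoara proved that a HardTanh network with $\cO(lm)$ hidden neurons represents any such function exactly. In this paper we first show that $\cO((m+l\sqrt m)\log^{10}m)$ neurons suffice, for arbitrary index sets and in every input dimension. Up to logarithmic factors, this replaces $m^2$ by $m^{3/2}$ when $l=m$, and $lm$ by $m$ when $l\le\sqrt m$. In dimension $n$ we also obtain the bound $\cO(n(l+m)\log^2m)$. With a factor $m^{\varepsilon}$ in place of the logarithms, both bounds hold at depth $\log_2 l+\cO_\varepsilon(\log m)$, the same order as in the earlier construction. In the second part of the paper we show that, up to logarithmic factors, the first bound is optimal for $l\le\sqrt m$, and the second is optimal for $l=m$ and fixed $n\ge2$ among networks of polylogarithmic depth.
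\end{abstract}
\end{frontmatter}

\section{Introduction}

\noindent A linear model predictive controller (MPC) selects its input by solving a quadratic program whose data depend on the measured state. The resulting feedback is continuous and piecewise affine (PWA) \cite{Bem02}, so it can be computed in advance and stored. One way to store it is as a minimum of maxima of affine functions \cite{Sch12,Xu16}. Another is as a neural network with a piecewise linear activation function. This paper concerns the number of neurons needed to pass from the first description to the second without any error.

\medskip

\noindent \textit{Related work:} Exact ReLU representations of MPC laws were given by Karg and Lucia \cite{KL20} and, starting from the min-max form, by Ferlez and Shoukry \cite{FS20}. Chen, Garudadri and Rao \cite{CGR22} used this form to represent PWA functions with a number of neurons that is quadratic in the number of convex pieces. The result closest to ours is Theorem 1 of Lupu and Necoara \cite{LN24}: a min-max function with $l$ min terms and $m$ affine terms is represented on a compact set by a HardTanh network with at most $\lceil\log_2l\rceil+\lceil\log_2m\rceil+1$ layers, width $\cO(lm)$ and $\cO(lm)$ hidden neurons. The product $lm$ arises because every maximum gets its own subnetwork. To our knowledge, no published dimension-free bound for general min-max functions improves on it by more than logarithmic factors.

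Other results use different measures of complexity. In dimension $n$, width $\cO(m^{n+1})$ suffices at a depth depending only on $n$ \cite{Kou23}. In the plane, the size can be made linear in the number of connected pieces \cite{Zan25}, a number which may itself be of order $lm$. It was recently proved that two hidden layers represent every continuous PWA function \cite{Bru26,Zim26}. This settles the question of depth, but the networks are wide: the one in \cite{Zim26} uses $2^{\cO(m\log m)}$ neurons for a single maximum. Dutta, Safran and Valiant \cite{DSV26} brought sampling, shrinking windows and hashing into ReLU networks to approximate the median in mean square. We use these general ideas too, but our networks must be exact at every input, including inputs with ties or arbitrarily small gaps.

\medskip

\noindent \textit{Contributions:} We lower the product bound by a polynomial factor, in the layered network model of \cite{LN24} and with no additional assumption on the function. Theorem \ref{th:main} gives $\cO((m+l\sqrt m)\log^{10}m)$ hidden neurons in every dimension, which saves a factor $\min\{l,\sqrt m\}$ up to logarithms. In particular, a minimum of $\sqrt m$ arbitrary maxima costs hardly more neurons than one maximum. The same theorem gives $\cO(n(l+m)\log^2m)$ neurons in dimension $n$. Table \ref{tab} lists the bounds, and Theorem \ref{th:low} identifies ranges in which they are nearly optimal.

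Our networks never compute the $l$ maxima. They locate the value of the function in the sorted list of affine terms by a continuous form of binary search. The search is exact even if each comparison is known only up to a large constant factor. This leaves the task of roughly estimating many minima of nonnegative numbers, which we solve by repeatedly testing and lowering upper estimates. The tests involve large sums, and sums cost no neurons.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|}
\hline
result & layers & hidden neurons\\
\hline
\cite[Theorem 1]{LN24} & $\lceil\log_2l\rceil+\lceil\log_2m\rceil+1$ & $\cO(lm)$\\
Theorem \ref{th:main}(i) & $\log_2l+\cO(\log^4m)$ & $\cO((m+l\sqrt m)\log^{10}m)$\\
Theorem \ref{th:main}(ii) & $\log_2l+\cO(\log^2m)$ & $\cO(n(l+m)\log^2m)$\\
Theorem \ref{th:main}, any $\varepsilon>0$ & $\log_2l+\cO_\varepsilon(\log m)$ & $\cO_\varepsilon(m^\varepsilon\min\{m+l\sqrt m,\;n(l+m)\})$\\
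\hline
\end{tabular}
\caption{Exact representation of a min-max function of $n$ variables with $l$ min terms and $m$ affine terms.}
\label{tab}
\end{table}

\noindent \textit{Contents}. Section 2 recalls how min-max functions arise in MPC. Section 3 constructs the networks, and Section 4 proves the lower bounds.

\section{Linear MPC laws as min-max maps}

\noindent For a linear system with quadratic costs and a polyhedral input set $\mathbb U$, the MPC problem with horizon $N$ and initial state $x\in\R^n$ has the condensed form
\[
\ub^*(x)=\operatorname*{argmin}_{\ub\in\mathbb U^N}\ \tfrac12\ub^T\mathbf H\ub+(\mathbf Fx)^T\ub,\qquad \mathbf H\succ0 .
\]
On a polytope $\X$ of initial states, $\ub^*$ is continuous and PWA \cite{Bem02}. The next result, from \cite[Proposition 2.2.2]{Sch12}, therefore applies to each of its components. We write $[m]=\{1,\dots,m\}$ and $(u)_+=\max\{u,0\}$.

\begin{lemma}\label{lm:mm}
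Let $\cM$ be a continuous PWA function on a polytope, with affine terms $y_j(x)=c_j^Tx+d_j$, $j\in[m]$. Then there are nonempty sets $\cC_1,\dots,\cC_l\subseteq[m]$ such that
\begin{equation}\label{eq:mm}
\cM(x)=\min_{i\in[l]}\ \max_{j\in\cC_i}\ y_j(x).
\end{equation}
\end{lemma}

\noindent From now on $\X\subset\R^n$ is any compact set. A function of the form \eqref{eq:mm}, with arbitrary affine terms and arbitrary nonempty sets $\cC_i$ (repetitions allowed), is called a \emph{min-max function of size $(l,m)$}. We assume $m\ge2$.

\section{Smaller HardTanh networks for exact representation of min-max maps}

\noindent As in \cite{LN24}, a HardTanh network (\texttt{HTNN}) is a sequence of layers. Each layer applies an affine map to the output of the previous layer, followed in each coordinate by $u\mapsto\min\{\overline\gamma,\max\{\underline\gamma,u\}\}$, with constants $\underline\gamma\le\overline\gamma$ that may depend on the neuron. We denote the number of layers by $\zeta$, the maximum width by $w$ and the number of hidden neurons by $r$.

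It is convenient to build networks from \emph{modules}. A module is a sequence of layers in which each neuron applies either $u\mapsto u$ or $u\mapsto(u)_+$, followed by a final affine map. Its depth is the number of these layers. When modules are composed, the final affine map is absorbed into the next layer. On a compact input set all preactivations are bounded, so both activations are HardTanh functions with suitable constants. Hence a module is a \texttt{HTNN} with the same hidden layers. There are no skip connections: a value needed later is carried by identity neurons, and these are counted in all our bounds.

Since $\min\{u,v\}=u-(u-v)_+$, the minimum or maximum of $N\ge2$ numbers takes width $\cO(N)$, depth $\lceil\log_2N\rceil$ and $\cO(N)$ neurons. We also use the theorem of Ajtai, Koml\'os and Szemer\'edi \cite{AKS83}: $N$ numbers can be sorted by a fixed sequence of $\cO(\log N)$ rounds of comparators $(u,v)\mapsto(\min\{u,v\},\max\{u,v\})$, each round acting on disjoint pairs of wires. Thus sorting takes width $\cO(N)$ and depth $\cO(\log N)$.

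Throughout this section we fix an integer $a$, which trades depth against width, and put
\[
2\le a\le m,\qquad k=\lceil\log_am\rceil,\qquad\text{so that}\quad m\le a^k<am\quad\text{and}\quad k=\cO(\log m).
\]
Constants in $\cO(\cdot)$ are absolute. Until Section \ref{sec:main} we assume $l\le m$.

\subsection{Exact values from rough minima}

\noindent For $z\in\R^m_+$ let
\[
\mu_i(z)=\min_{j\in\cC_i}z_j,\qquad i\in[l].
\]
A module $z\mapsto\tau(z)\in\R^l$ \emph{estimates the minima} on a set $Z\subseteq\R^m_+$ if there is a constant $K$ such that $\mu_i(z)\le\tau_i(z)\le K\mu_i(z)$ for all $z\in Z$ and $i\in[l]$. The size of $K$ plays no role. We need such a module on the set
\[
Z_{\cM}=\big\{\big((t-y_j(x))_+\big)_{j\in[m]}:\ x\in\X,\ t\in\R\big\}.
\]

\begin{lemma}\label{lm:search}
If a module of width $w_0$ and depth $\zeta_0$ estimates the minima on $Z_\cM$, then a module of width $\cO(a(w_0+m))$ and depth $\cO(k(\zeta_0+\log m))$ computes $\cM$ exactly on $\X$.
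\end{lemma}

\begin{pf}
Write $f=\cM(x)$ and $y_j=y_j(x)$. The first layer computes the $y_j$, and they are carried throughout. For $t\in\R$ put $z_j=(t-y_j)_+$ and
\[
P(t)=\min_{i\in[l]}\sum_{j\in\cC_i}(y_j-t)_+,\qquad Q(t)=\sum_{i\in[l]}\tau_i(z).
\]
We have $P(t)\ge(f-t)_+$. Moreover $\mu_i(z)=(t-\max_{j\in\cC_i}y_j)_+$, so $\max_i\mu_i(z)=(t-f)_+$. It follows that
\begin{equation}\label{eq:PQ}
t-Q(t)\le f\le t+P(t),\qquad Q(t)=0\ \text{ if }t\le f,\qquad P(t)=0\ \text{ if }t\ge f.
\end{equation}

Sort the $y_j$ and repeat the largest one until the list has length $a^k$. This list contains $f$. We describe a round that turns a sorted list $v_0\le\dots\le v_{aN-1}$ containing $f$ into a sorted list of length $N$ containing $f$. Take the pivots $t_b=v_{bN}$, $0\le b<a$, and compute
\[
L=\max_b\,(t_b-Q(t_b)),\qquad U=\min_b\,(t_b+P(t_b)),\qquad \pi(v)=\min\{U,\max\{L,v\}\},
\]
\begin{equation}\label{eq:fold}
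v'_c=L+\sum_{b=0}^{a-1}\big(\pi(v_{bN+c})-\pi(t_b)\big),\qquad 0\le c<N.
\end{equation}
Let $f=v_{b^*N+c^*}$ with $0\le c^*<N$. By \eqref{eq:PQ}, we have $t_{b^*}\le L\le f\le U$, and $U\le t_b$ for all $b>b^*$. For $b<b^*$, both values of $\pi$ in the $b$-th summand of \eqref{eq:fold} equal $L$. For $b>b^*$, both equal $U$. Also $\pi(t_{b^*})=L$. Hence $v'_c=\pi(v_{b^*N+c})$. This list is sorted, and $v'_{c^*}=\pi(f)=f$.

After $k$ rounds only $f$ remains. Each round evaluates $P$ and $Q$ at $a$ pivots in parallel and applies $\pi$ to fewer than $am$ numbers, which gives the bounds. \qed
\end{pf}

\noindent In low dimension the minima are easy to estimate, because the entries of a vector in $Z_\cM$ have few different orders of magnitude.

\begin{lemma}\label{lm:dim}
A module of width $\cO(nm)$ and depth $\cO(\log m)$ estimates the minima on $Z_\cM$.
\end{lemma}

\begin{pf}
Any $n+3$ affine functions of $(x,t)\in\R^{n+1}$ are linearly dependent. For every tuple $(j_1,\dots,j_{n+3})$ of distinct indices, fix an identity $\sum_s\alpha_s(t-y_{j_s}(x))\equiv0$ whose first nonzero coefficient is $1$. Let $\Gamma\ge1$ bound all the sums $\sum_s|\alpha_s|$. Then no $z\in Z_\cM$ satisfies
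\begin{equation}\label{eq:chain}
z_{j_s}>\Gamma z_{j_{s+1}}>0\qquad\text{for all }s\in[n+2].
\end{equation}
Indeed, \eqref{eq:chain} implies $z_{j_s}=t-y_{j_s}(x)$ for all $s$, and the first nonzero term of the identity would exceed the sum of the absolute values of the others.

Sort $z$ as $z_{(1)}\ge\dots\ge z_{(m)}$, put $z_{(m+1)}=0$, and compute $\delta_s=(z_{(s)}-\Gamma z_{(s+1)})_+$ for $s\in[m]$. At most $n+2$ of the $\delta_s$ are positive, since otherwise the corresponding $z_{(s)}$ would satisfy \eqref{eq:chain}. A second sort, with zeros appended if necessary, yields numbers $\theta_1,\dots,\theta_{n+2}\ge0$ that include all the positive $\delta_s$. Output
\[
\tau_i=(2\Gamma)^m\sum_{\nu=1}^{n+2}\Big(\theta_\nu-\sum_{j\in\cC_i}(\theta_\nu-z_j)_+\Big)_+ .
\]
This takes two more layers of width $\cO(n(m+l))=\cO(nm)$.

Each of the $n+2$ summands is at most $\theta_\nu-(\theta_\nu-\mu_i)_+\le\mu_i$, so $\tau_i\le(n+2)(2\Gamma)^m\mu_i$. For the lower bound, suppose $\mu_i=z_{(s_0)}>0$. Let $s\ge s_0$ be the first index with $z_{(s)}\ge2\Gamma z_{(s+1)}$, which exists because $z_{(m+1)}=0$. Then $\mu_i\ge\delta_s\ge z_{(s)}/2\ge(2\Gamma)^{-m}\mu_i$. Thus $\delta_s=\theta_\nu$ for some $\nu$, and that summand equals $\delta_s$. Hence $\tau_i\ge\mu_i$. \qed
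\end{pf}

\subsection{Selectors, envelopes and separation of scales}

\noindent For the dimension-free bound we need three tools. The first is a version with offsets of the selectors used in group testing \cite{KS64,DGV05}, and it has the usual probabilistic proof. Let $h:[N]\to[D]$, $X\subseteq[N]$ and $\sigma:X\to\mathbb Z$. Two distinct elements $i,i'\in X$ are \emph{close} if $|h(i)+\sigma(i)-h(i')-\sigma(i')|\le1$. We say that $h$ \emph{isolates} $i$ if no other element of $X$ is close to $i$. When $\sigma=0$, the fibre of $h$ containing an isolated element contains no other element of $X$.

\begin{lemma}\label{lm:hash}
Let $N,q,b$ be positive integers and $D=192q$. There is a family $\cH$ of $\cO(b\log(2Nq))$ maps $[N]\to[D]$ with the following property. For every $X\subseteq[N]$ with $|X|\le q$ and every $\sigma:X\to\mathbb Z$, all but at most $|X|/b$ elements of $X$ are isolated by some $h\in\cH$.
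\end{lemma}

\begin{pf}
Fix $X$, $\sigma$ and a nonempty $Y\subseteq X$. Choose $h$ uniformly at random, revealing its values one at a time, first on $X\setminus Y$ and then on $Y$. Call an element of $Y$ \emph{crowded} if it is close to an earlier element. Given the earlier values, this has probability at most $3q/D=1/64$.

Suppose that no element of $Y$ is isolated. Then each uncrowded element of $Y$ is close to a later one, which is crowded. No two uncrowded elements are close, so any element is close to at most two of them. Hence at least $|Y|/3$ elements are crowded. The probability of this is at most $2^{|Y|}64^{-|Y|/3}=2^{-|Y|}$.

If two consecutive values of $\sigma$ differ by more than $D+1$, shrinking that gap to $D+1$ does not change which pairs are close. After a translation we may therefore assume that $\sigma$ takes values in $[q(D+1)]$. This leaves at most $(2Nq(D+1))^s$ triples $(X,\sigma,Y)$ with $|X|=s$. Take $\lceil b\log_2(8Nq(D+1))\rceil$ independent maps. The probability that, for some triple with $|Y|>|X|/b$, none of the maps isolates an element of $Y$ is at most $\sum_{s\ge1}4^{-s}<1$. \qed
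\end{pf}

\noindent The second tool evaluates a lower envelope at many points. On sorted data this is the classical two-pass distance transform (see \cite{FH12}). The additional point here is that the data can be sorted, and the answers returned to their places, by continuous operations.

\begin{lemma}\label{lm:env}
Let $N'=N+p$ with $N,p\ge1$. A module of width $\cO(N'\log N')$ and depth $\cO(\log N')$ maps real inputs $(s_\nu,b_\nu)_{\nu\in[N]}$ and $u_1,\dots,u_p$ to $g(u_1),\dots,g(u_p)$, where
\[
g(u)=\min_{\nu}\,\big(b_\nu+|u-s_\nu|\big).
\]
\end{lemma}

\begin{pf}
Call $s_\nu$ a key and $b_\nu$ its height. Append the pairs $(u_i,\,b_1+|u_i-s_1|)$. By the triangle inequality this does not change $g$. It now suffices to evaluate $g$ at all $N'$ keys.

For two keys $s,s'$ put $\delta=(s-s')_+$ and define
\[
S_\delta(b,b')=(b+\kappa,\ b'-\kappa),\qquad \kappa=\min\{\delta,\max\{-\delta,b'-b\}\}.
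\]
If $|b-b'|\le|s-s'|$, then $S_\delta$ exchanges $b$ and $b'$ when $s>s'$ and leaves them in place otherwise.

Sort the keys increasingly. At a comparator with input pairs $(s,b)$ and $(s',b')$, first replace the heights by
\[
\min\{b,\ b'+|s-s'|\}\qquad\text{and}\qquad\min\{b',\ b+|s-s'|\}.
\]
Only the larger height can change, and if it does, its term in $g$ is at least the other term both before and after. So $g$ is unchanged, and the heights now differ by at most $|s-s'|$. Apply $S_\delta$ to the heights, so that they follow their keys, and store $\delta$.

Once the pairs are sorted,
\[
g(s_\nu)=\min\Big\{s_\nu+\min_{\nu'\le\nu}(b_{\nu'}-s_{\nu'}),\ -s_\nu+\min_{\nu'\ge\nu}(b_{\nu'}+s_{\nu'})\Big\}.
\]
All prefix and suffix minima are obtained in $\lceil\log_2N'\rceil$ doubling steps of width $\cO(N')$. Finally, pass the values $g(s_\nu)$ through the comparators in reverse order, applying $S_\delta$ with the stored $\delta$. Since $g$ is $1$-Lipschitz, this undoes every exchange. Storing the numbers $\delta$ takes width $\cO(N'\log N')$. \qed
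\end{pf}

\noindent The third tool rescales a vector so that a given entry can be recognized by its magnitude. For $e\in\R^p_+$ and $C\ge1$ define
\[
\omega_i^C(e)=\sum_{i'\ne i}\big(\min\{Ce_i-e_{i'},\ Ce_{i'}-e_i\}\big)_+ .
\]
Directly from the definition,
\begin{align}
&\omega^C_i(e)=0 &&\text{if no $i'\ne i$ satisfies } e_i/C<e_{i'}<Ce_i, \label{eq:om0}\\
&\omega^{2C}_i(e)\ge e_i &&\text{if some $i'\ne i$ satisfies } e_i/C\le e_{i'}\le Ce_i. \label{eq:om1}
\end{align}

\begin{lemma}\label{lm:sep}
Let $1\le p\le\sqrt m$ and $\Lambda=(8p)^{192p}$. A module of width $\cO(am\log^2m)$ and depth $\cO(k\log m)$ maps $\tau\in\R^p_+$ to a list $\cE$ of $\cO(a\log^2m)$ vectors such that:
\begin{itemize}
\item[(a)] $0\le e\le\tau$ coordinatewise for every $e\in\cE$;
\item[(b)] for every $i$ with $\tau_i>0$, some $e\in\cE$ has $\Lambda e_i\ge\tau_i$ and $\omega_i^{4p}(e)=0$.
\end{itemize}
\end{lemma}

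\begin{pf}
Let $C=8p$, and take $\cH$ from Lemma \ref{lm:hash} with $N=q=p$ and $b=a$. Starting from $v^0=\tau$, compute for $s=0,\dots,k-1$ and $h\in\cH$
\[
e_i^{s,h}=C^{-h(i)}v_i^s,\qquad v_i^{s+1}=\min\Big\{v_i^s,\ \min_{h\in\cH}C^{h(i)}\omega_i^C(e^{s,h})\Big\}.
\]
Let $\cE$ consist of all the $e^{s,h}$. Property (a) is clear. One step takes width $\cO(p^2|\cH|)$ and depth $\cO(\log m)$, and keeping the outputs takes width $kp|\cH|$. As $|\cH|=\cO(a\log m)$, the size bounds follow.

Let $X$ be the support of $v^s$, and put $\sigma(i)=\lfloor-\log_Cv_i^s\rfloor$ for $i\in X$. Then $h(i)+\sigma(i)$ is the integer part of $-\log_Ce_i^{s,h}$. If $h$ isolates $i$, every other positive entry of $e^{s,h}$ differs from $e_i^{s,h}$ by a factor greater than $C$, so $v_i^{s+1}=0$ by \eqref{eq:om0}. Thus each step divides the size of the support by at least $a$. Since $p<a^k$, we get $v^k=0$.

Now let $\tau_i>0$, and let $s$ be the first index with $v_i^{s+1}<v_i^s$. Then $v_i^s=\tau_i$, and some $e=e^{s,h}$ satisfies $\omega_i^{8p}(e)<e_i$. By \eqref{eq:om1} and \eqref{eq:om0}, this forces $\omega_i^{4p}(e)=0$. Finally, $h(i)\le192p$ gives $\Lambda e_i\ge\tau_i$. \qed
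\end{pf}

\subsection{Estimating the minima in any dimension}

\noindent We first treat $p\le\sqrt m$ of the index sets, say $\cC_1,\dots,\cC_p$. Put
\[
E=\{(i,j)\in[p]\times[m]:\ j\in\cC_i\},
\]
and call $i$ the row and $j$ the column of the pair $(i,j)$. Given $z\in\R^m_+$, a vector $\tau\in\R^p$ is \emph{valid} if $\tau_i\ge\mu_i(z)$ for all $i$. A pair $(i,j)$ is \emph{$K$-violated} if $\tau_i>Kz_j$. We want a valid $\tau$ for which no pair of $E$ is $K$-violated, with $K$ independent of $z$. Lowering $\tau$ or raising $K$ never creates a violation.

We enforce the pairs in stages. The stages come from the sampling principle behind $\varepsilon$-nets \cite{HW87} and Clarkson's algorithm \cite{Cla95}: whatever satisfies a random sample of constraints violates few of the others.

\begin{lemma}\label{lm:sample}
Let $\Delta=\lceil4a\ln m\rceil$. There are sets $\emptyset=E_0\subseteq E_1\subseteq\dots\subseteq E_k=E$ such that the following holds for all $s\in[k]$ and all $\tau,z,K$. If no pair of $E_{s-1}$ is $K$-violated, then fewer than $p$ columns contain more than $\Delta$ pairs of $E_s$ that are $K$-violated.
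\end{lemma}

\begin{pf}
We construct $E_{s-1}$ from $E_s$, treating the columns independently. Let $R_j=\{i:(i,j)\in E_s\}$. If $|R_j|\le\Delta$, keep no pair of column $j$. Otherwise $|R_j|>a$. In this case draw $\lfloor|R_j|/a\rfloor\ge|R_j|/(2a)$ rows of $R_j$ uniformly and independently, and keep the corresponding pairs.

Fix an ordering of $[p]$. Say that column $j$ \emph{fails} if $|R_j|>\Delta$ and none of the first $\Delta$ elements of $R_j$ was drawn. This has probability at most $\exp(-\Delta/(2a))\le m^{-2}$. The probability that some ordering has $p$ failing columns is therefore at most $p!\binom mp m^{-2p}\le m^{-p}<1$. Fix an outcome in which every ordering has fewer than $p$ failing columns.

Given $\tau,z,K$, order the rows by nonincreasing $\tau_i$. The rows of the violated pairs of $E_s$ in column $j$ form an initial segment of $R_j$. If this segment has more than $\Delta$ elements and none was drawn, then column $j$ fails. This proves the required property. Each step divides the number of pairs in a column by at least $a$, and $p<a^k$, so $E_0=\emptyset$. \qed
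\end{pf}

\noindent The next two lemmas remove the violations, first in the columns that have few of them and then in the few columns that remain. In both, a set $F\subseteq E$ and a constant $K\ge1$ are fixed in advance. An \emph{update} is a module that maps every $z\in\R^m_+$ and every valid $\tau$ to $z$ and a valid $\tau'\le\tau$.

\begin{lemma}\label{lm:light}
Let $K'=2\Lambda(1+pK)$. There is an update of width $\cO(a^3m\log^6m)$ and depth $\cO(k\log m)$ with the following property. If a column contains at most $\Delta$ pairs of $F$ that are $K$-violated by $\tau$, then it contains no pair of $F$ that is $K'$-violated by $\tau'$.
\end{lemma}

\begin{pf}
Apply Lemma \ref{lm:hash} with $N=p$, $q=\Delta$ and $b=\Delta+1$, and let $\mathcal B$ be the collection of all fibres of the resulting maps. Then $|\mathcal B|=\cO(\Delta^2\log m)=\cO(a^2\log^3m)$. Whenever $i\in X\subseteq[p]$ and $|X|\le\Delta$, some $B\in\mathcal B$ satisfies $B\cap X=\{i\}$, because $|X|/b<1$.

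Compute the list $\cE$ of Lemma \ref{lm:sep}. For $e\in\cE$ define
\[
s^e_{B,j}=\sum_{i\in B:\ (i,j)\in F}e_i,\qquad g_e(u)=\min_{B\in\mathcal B,\ j\in[m]}\big(z_j+|u-s^e_{B,j}|\big),
\]
and put
\[
\xi_{i,e}=(\tau_i-\Lambda e_i)_++\Lambda\big(2g_e(e_i)+\omega_i^{4p}(e)\big),\qquad \tau_i'=\min\Big\{\tau_i,\ \min_{e\in\cE}\xi_{i,e}\Big\}.
\]
For each $e$, Lemma \ref{lm:env} computes $g_e(e_1),\dots,g_e(e_p)$ in width $\cO(m|\mathcal B|\log m)$ and depth $\cO(\log m)$. Running these $\cO(a\log^2m)$ modules in parallel takes width $\cO(a^3m\log^6m)$, which dominates all the other parts.

To prove that $\tau'$ is valid, we show that
\begin{equation}\label{eq:sound}
2g_e(e_i)+\omega_i^{4p}(e)\ge\min\{e_i,\mu_i\}.
\end{equation}
We may assume $\omega_i^{4p}(e)<e_i$. By \eqref{eq:om1}, every other entry of $e$ is then below $e_i/(2p)$ or above $2pe_i$. So a sum of distinct entries that omits the $i$-th is below $e_i/2$ or above $2e_i$. Let $(B,j)$ attain the minimum in $g_e(e_i)$. If $(i,j)\in F$, then $g_e(e_i)\ge z_j\ge\mu_i$. Otherwise $s^e_{B,j}$ omits the $i$-th entry, and $g_e(e_i)\ge e_i/2$. This proves \eqref{eq:sound}. Since $\Lambda\ge1$ and $\tau_i\ge\mu_i$, we obtain
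\[
\xi_{i,e}\ge(\tau_i-\Lambda e_i)_++\min\{\Lambda e_i,\mu_i\}\ge\mu_i .
\]

Now fix a column $j$ for which $X=\{i:(i,j)\in F,\ \tau_i>Kz_j\}$ has at most $\Delta$ elements, and let $i\in X$. Then $\tau_i>0$. Choose $e$ as in Lemma \ref{lm:sep}(b), and choose $B$ with $B\cap X=\{i\}$. The sum $s^e_{B,j}$ contains $e_i$, and each of its other terms satisfies $e_{i'}\le\tau_{i'}\le Kz_j$. Hence $g_e(e_i)\le(1+pK)z_j$, and $\tau_i'\le\xi_{i,e}=2\Lambda g_e(e_i)\le K'z_j$. The other pairs of $F$ in column $j$ were not violated to begin with. \qed
\end{pf}

\begin{lemma}\label{lm:heavy}
Let $K'=(2p)^kK$. There is an update of width $\cO(am\log m)$ and depth $\cO(k\log m)$ with the following property. If at most $p$ columns contain a pair of $F$ that is $K$-violated by $\tau$, then no pair of $F$ is $K'$-violated by $\tau'$.
\end{lemma}

\begin{pf}
Apply Lemma \ref{lm:hash} with $N=m$, $q=p$ and $b=a$, and let $\mathcal G$ be the collection of all fibres. Then $|\mathcal G|=\cO(ap\log m)$. One round computes, for $j\in[m]$, $i\in[p]$ and $G\in\mathcal G$,
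\[
\phi_j=\Big(\sum_{i:\ (i,j)\in F}\tau_i-pKz_j\Big)_+,\qquad \psi_{i,G}=\sum_{j\in G\cap\cC_i}\phi_j,\qquad \xi_{i,G}=\sum_{j\in G}\min\{z_j,\phi_j\}+(\tau_i-\psi_{i,G})_+,
\]
and replaces $\tau_i$ by $\min\{\tau_i,\min_G\xi_{i,G}\}$. Its depth is $\cO(\log m)$. Its width is $\cO(m+p|\mathcal G|)=\cO(am\log m)$, because $p^2\le m$.

The first sum in $\xi_{i,G}$ is at least $\sum_{j\in G\cap\cC_i}\min\{\mu_i,\phi_j\}\ge\min\{\mu_i,\psi_{i,G}\}$. Since $\tau_i\ge\mu_i$, it follows that $\xi_{i,G}\ge\mu_i$. So the round preserves validity.

Let $X$ be the set of columns containing a $K$-violated pair of $F$, and assume $|X|\le p$. For $j\notin X$ we have $\phi_j=0$. If $G\cap X=\{j\}$ and $(i,j)\in F$, then $\psi_{i,G}=\phi_j\ge\tau_i-pKz_j$, and so
\[
\xi_{i,G}\le z_j+pKz_j\le2pKz_j .
\]
By Lemma \ref{lm:hash}, such a $G$ exists for all but at most $|X|/a$ columns $j\in X$. After the round, therefore, at most $|X|/a$ columns contain a $2pK$-violated pair of $F$. Perform $k$ rounds, multiplying $K$ by $2p$ after each. Since $p<a^k$, no violation remains. \qed
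\end{pf}

\begin{lemma}\label{lm:all}
A module of width $\cO(a^3(m+l\sqrt m)\log^6m)$ and depth $\cO(k^2\log m)$ estimates the minima $\mu_1,\dots,\mu_l$ on all of $\R^m_+$.
\end{lemma}

\begin{pf}
Consider first $p\le\sqrt m$ rows. Start with the valid vector $\tau_i=\sum_{j\in\cC_i}z_j$ and with $K_0=1$. Suppose that no pair of $E_{s-1}$ is $K_{s-1}$-violated, which holds for $s=1$ because $E_0=\emptyset$. Apply Lemma \ref{lm:light} with $F=E_s$ and $K=K_{s-1}$. By Lemma \ref{lm:sample}, fewer than $p$ columns then contain a pair of $E_s$ that is violated for the new constant. Apply Lemma \ref{lm:heavy} with $F=E_s$ and that constant. Afterwards no pair of $E_s$ is $K_s$-violated, where
\[
K_s=(2p)^k\cdot2\Lambda(1+pK_{s-1}).
\]
After $k$ stages, $\tau$ is valid and $\tau_i\le K_kz_j$ for all $j\in\cC_i$. That is, $\mu_i\le\tau_i\le K_k\mu_i$. The module has width $\cO(a^3m\log^6m)$ and depth $\cO(k^2\log m)$.

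In general, split the $l$ rows into at most $1+2l/\sqrt m$ groups of at most $\lfloor\sqrt m\rfloor$ rows, and treat the groups in parallel. \qed
\end{pf}

\subsection{Complexity of the representation}\label{sec:main}

\noindent We now combine the lemmas, and drop the assumption $l\le m$.

\begin{theorem}\label{th:main}
Let $\cM$ be a min-max function of size $(l,m)$ on a compact set $\X\subset\R^n$. Let $a$ be an integer with $2\le a\le m$, and $k=\lceil\log_am\rceil$. Then $\cM$ is represented exactly on $\X$ by a \texttt{HTNN} satisfying (i), and also by one satisfying (ii):
\begin{align*}
&\text{(i)} && \zeta\le\log_2l+\cO(k^3\log m), && w=\cO\big(a^4(m+l\sqrt m)\log^6m\big), && r=\cO\big(k^3a^4(m+l\sqrt m)\log^7m\big);\\
&\text{(ii)} && \zeta\le\log_2l+\cO(k\log m), && w=\cO\big(an(l+m)\big), && r=\cO\big(kan(l+m)\log m\big).
\end{align*}
In particular, there is an exact representation with
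\[
r=\cO\Big(\min\big\{(m+l\sqrt m)\log^{10}m,\ \ n(l+m)\log^2m\big\}\Big),
\]
and for every $\varepsilon>0$ there is one with
\[
\zeta\le\log_2l+\cO_\varepsilon(\log m),\qquad r=\cO_\varepsilon\Big(m^\varepsilon\min\big\{m+l\sqrt m,\ n(l+m)\big\}\Big).
\]
\end{theorem}

\begin{pf}
Let $l\le m$. Insert the module of Lemma \ref{lm:all} into Lemma \ref{lm:search} for (i), and the module of Lemma \ref{lm:dim} for (ii). This gives the stated widths, with depths $\cO(k^3\log m)$ and $\cO(k\log m)$ respectively. The number of hidden neurons is at most the width times the depth.

If $l>m$, split the index sets into $\lceil l/m\rceil\le2l/m$ groups of at most $m$ sets. Then $\cM$ is the minimum of the min-max functions of the groups. Compute these in parallel, at a common depth. This multiplies the bounds on $w$ and $r$ for size $(m,m)$ by at most $2l/m$. The final minimum adds at most $\lceil\log_2l\rceil$ layers and $\cO(l/m)$ neurons. In both cases the resulting module is a \texttt{HTNN}, since $\X$ is compact.

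For the last two claims take $a=2$ and $a=\lceil m^{\varepsilon/5}\rceil$ respectively, where we may assume $\varepsilon\le1$. In the second case $k\le\lceil5/\varepsilon\rceil$ and $a^4\log^7m=\cO_\varepsilon(m^\varepsilon)$. \qed
\end{pf}

\noindent The vector case, for which \cite{LN24} gives $\cO(n_ulm)$ neurons, follows by the same parallel connection as there.

\begin{theorem}\label{th:vec}
Let $\X\subset\R^n$ be compact, and let each component of $\cM:\X\to\R^{n_u}$ be a min-max function of size $(l,m)$. Then all conclusions of Theorem \ref{th:main} hold for $\cM$, with the same bounds on $\zeta$ and with the bounds on $w$ and $r$ multiplied by $n_u$. In particular, a linear MPC law with $n_u$ components of size $(l,m)$ is represented exactly by a \texttt{HTNN} with $\cO(n_u(m+l\sqrt m)\log^{10}m)$ hidden neurons, whatever the state dimension.
\end{theorem}

\begin{pf}
Place the $n_u$ scalar networks side by side. Extend the shorter ones by one identity neuron per layer. This adds at most $n_u\zeta$ neurons, which is within the stated bounds. \qed
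\end{pf}

\begin{remark}
Randomness is used only to prove that the fixed maps and sets of Lemmas \ref{lm:hash} and \ref{lm:sample} exist. The networks are deterministic and exact at every point. Since $u=(u)_+-(-u)_+$, and compactness was used only to turn modules into HardTanh networks, the same bounds hold for ReLU networks on all of $\R^n$.
\end{remark}

\begin{remark}
The improvement concerns the width and the number of neurons, and it is asymptotic. The sorting network of \cite{AKS83} and the logarithmic factors make the construction of \cite{LN24} preferable when $l$ or $m$ is small. Some of our layers are dense and have large weights, and we claim no saving in the number of weights.
\end{remark}

\section{Lower bounds for exact representation}

\noindent We now show that the bounds of Theorem \ref{th:main} are nearly optimal in two ranges. We use the following result of Bartlett, Harvey, Liaw and Mehrabian \cite{BHLM19}: for a fixed piecewise linear activation function, the signs of the outputs of an architecture with $W$ parameters and $\zeta$ layers form a class of VC-dimension $\cO(W\zeta\log W)$.

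\begin{theorem}\label{th:low}
(i) For all $l\ge1$ and $m\ge2$, there is a min-max function of size $(l,m)$ on $[0,1]^m$ such that every \texttt{HTNN} representing it has $r\ge w\ge m$.

\noindent (ii) Let $m\ge4$ and $l\le m$. If every min-max function of size $(l,m)$ on $[0,m]^2$ is represented by a \texttt{HTNN} with at most $\zeta$ layers and width at most $w$, then $\zeta w=\Omega(\sqrt{lm/\log m})$.
\end{theorem}

\begin{pf}
(i) This is the standard rank argument. Take $\cM(x)=\max_jx_j$, with all $\cC_i=[m]$. If the first layer has fewer than $m$ neurons, its weight matrix has a kernel vector $v\ne0$, and the network is constant in the direction $v$. Choose $j$ with $v_j\neq0$ and an interior point at which $x_j$ is the unique largest coordinate. Near this point $\cM$ is not constant in the direction $v$, a contradiction.

(ii) Put $l'=\min\{l,\lfloor m/4\rfloor\}\ge l/8$ and $m'=m-2l'\ge m/2$. For $A\subseteq[l']\times[m']$ define
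\[
\cM_A(x)=\min_{i\in[l']}\ \max\Big(\{m^2(x_2-i),\ m^2(i-x_2)\}\cup\{2jx_1-j^2:\ (i,j)\in A\}\Big).
\]
This function has size $(l,m)$. Evaluate it at $x=(j,i)$ with $i\in[l']$ and $j\in[m']$. Every maximum other than the $i$-th is at least $m^2\ge j^2$. Since $2j'j-j'^2=j^2-(j-j')^2$, the $i$-th maximum equals $j^2$ if $(i,j)\in A$ and is at most $j^2-1$ otherwise. Hence the signs of the functions $\cM_A(x_1,x_2)-x_3$ shatter the $l'm'\ge lm/16$ points $(j,\,i,\,j^2-\frac12)$.

By rescaling weights and biases, every HardTanh neuron can be given the constants $0$ and $1$. After padding with identity neurons and carrying $x_3$ along, all these functions are realized on the shattered points by one architecture with $\cO(\zeta)$ layers and $\cO(\zeta w^2)$ parameters. Thus $lm=\cO(\zeta^2w^2\log(2\zeta w))$. If $\zeta w\le m$, this gives the claim. Otherwise $\zeta w>m\ge\sqrt{lm}$. \qed
\end{pf}

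\noindent For $l\le\sqrt m$, the worst-case number of neurons over all dimensions thus lies between $m$ and $\cO(m\log^{10}m)$. For $l=m$, fixed $n\ge2$ and polylogarithmic depth, the bound $\cO(m\log^2m)$ of Theorem \ref{th:main} can be improved by at most logarithmic factors.

\begin{remark}
Sharing common partial maxima could not have given Theorem \ref{th:main}. The functions $\cM_A$ use the same $m$ affine terms, and there are at least $2^{lm/16}$ of them. Circuits with $g$ binary min and max gates on these terms compute at most $(g+m)(2(g+m)^2)^g$ functions. So some $\cM_A$ needs $\Omega(lm/\log m)$ such gates. The saving in Theorem \ref{th:main} depends on the linear combinations available to a neuron.
\end{remark}

\section{Conclusions}

\noindent We have shown that a min-max function with $l$ min terms and $m$ affine terms, and hence each component of a linear MPC law, has an exact HardTanh representation with $\min\{m+l\sqrt m,\ n(l+m)\}$ hidden neurons up to logarithmic factors, in place of $lm$. Logarithmic depth can be kept at the cost of a factor $m^\varepsilon$. The dimension-free bound is nearly optimal for $l\le\sqrt m$. For larger $l$ we have not determined the optimum: when $l=m$ and the dimension is unrestricted, it lies between $m$ and $\cO(m^{3/2}\log^{10}m)$.

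\end{document}
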